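\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M^+(\mathcal X)}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{trace}}

\title{Stochastic Gradient Descent Meets Channel Decoding:\\ Distribution Regression Without Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) for distribution regression resamples the labelled bags, but a bag always enters through the same kernel mean embedding, and the known guarantees require early stopping. We ask what happens if each step also resamples $m$ points inside the bag. The answer depends on one number: the probability $\pi$ of identifying, from these $m$ points, which training example they came from. For universal kernels and every meta distribution with noisy labels, the generalization gap of SGD run forever is of exact order $\pi$. With unlimited second-stage data, this untuned algorithm is minimax optimal for prediction from $m$ points, up to an absolute constant, over every class of input distributions at once. On a finite alphabet, stored bags of size $2m$ suffice. We also prove a finite-time bound for all bag sizes, and we compute the limiting risk in a Gaussian model, where overfitting sets in at Shannon's capacity.
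\end{abstract}

\section{Introduction}

Least squares regression over a rich reproducing kernel Hilbert space (RKHS) is usually regularized, by a penalty or by stopping an iterative method early. For stochastic gradient descent (SGD), the product of step size and running time acts as an inverse penalty \cite{LR17,PRB18,MNR19}. Its best value depends on the unknown regression function, and choosing it from data is a subject of current research \cite{JPS26}.

In \emph{distribution regression} (DR) \cite{PRSW13}, each input is a probability distribution, seen through a bag of $N$ sample points. The standard method represents a bag by its kernel mean embedding and applies a second kernel to the embeddings. Ridge regression in this setting was analyzed in \cite{SSPG16,FGZ20,BBGL23}, and semi-supervised and random feature variants in \cite{KK26,WLD26}.

M\"ucke \cite{M21} gave the first analysis of SGD for DR and determined how step size, mini-batch size and stopping time interact. Her algorithm is stochastic in only one of the two sampling stages. It draws bags at random, but then uses each bag whole. Its error bound grows with the running time, even when $N=\infty$.

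It is equally natural to randomize the second stage, by drawing a sub-bag of $m$ points at every visit. The algorithm then meets the same $n$ labels again and again, attached to changing inputs. To memorize a label, it has to recognize which example produced the current sub-bag. This is a decoding problem with the $n$ training examples as codewords. We show that its difficulty determines how much SGD overfits.

\paragraph{Contributions.} Let $\pi$ be the success probability in this decoding problem. We bound the error of tail-averaged SGD with sub-bags at every time and for every bag size. The usual variance term, an effective dimension divided by $n$, is capped at $\pi$, which depends neither on the running time nor on the kernels.

We then let the running time tend to infinity. The limit does not depend on the kernels, and its generalization gap is bounded above and below by multiples of $\pi$. Our central result is that, with unlimited second-stage data, no stopping rule and no other method can improve on this limit in the minimax sense. For an \emph{arbitrary} set $\Theta$ of input distributions, the minimax risk of prediction from $m$ points is of the order of the largest $\pi$ achievable in $\Theta$. SGD attains it without knowing $\Theta$ and without any regularity of the regression function.

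From this we derive explicit rates, including minimax rates for H\"older functionals with $m$ as the only tuning parameter. In a Gaussian model we find the limiting training and test risks on both sides of the overfitting threshold.

\paragraph{Outline.} Section \ref{sec:setup} describes the model and the algorithm. The results are stated in Section \ref{sec:results} and related to earlier work in Section \ref{sec:discussion}. The Appendix contains the proofs.

\section{The Distribution Regression Problem With Sub-Bags}
\label{sec:setup}

Let $\cX$ be a compact metric space and $\cM$ its set of Borel probability measures. The data arise as follows.
\begin{enumerate}
\item Pairs $D=\{(x_j,y_j)\}_{j=1}^n$, $n\ge2$, are drawn independently from a meta distribution $\rho$ on $\cM\times[-M,M]$.
\item Given $D$, a bag of $N$ independent points is drawn from each $x_j$ and stored. We allow $N=\infty$, meaning that new points from $x_j$ are available on demand.
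\end{enumerate}
We fix an integer $m\le N$ and write $x^m$ for the $m$-fold product of $x$. A \emph{sub-bag} of example $j$ consists of $m$ points drawn without replacement from its stored bag. We denote its law on $\cX^m$, given the data, by $q_j$. For $N=\infty$ we set $q_j=x_j^m$.

\subsection{Our Tool: The Identification Probability}

For probability measures $q_1,\dots,q_n$ on a common space, put
\begin{equation}\label{eq:pi}
\hat Q=\frac1n\sum_{j=1}^nq_j,\qquad w_j=\frac1n\frac{dq_j}{d\hat Q},\qquad \pi(q_1,\dots,q_n)=\int\sum_{j=1}^nw_j^2\,d\hat Q\in\Big[\frac1n,1\Big].
\end{equation}
If $J$ is a uniform index and $B\sim q_J$, then $(w_j(B))_j$ is the posterior law of $J$. Thus $\pi$ is the probability that a guess drawn from the posterior is correct. The best possible guess succeeds with probability $\pi^*=\int\max_jw_j\,d\hat Q$. Since $\max_jw_j^2\le\sum_jw_j^2\le\max_jw_j$,
\begin{equation}\label{eq:pistar}
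(\pi^*)^2\le\pi\le\pi^* .
\end{equation}
For our data we write, suppressing $n$, $m$ and $\rho$,
\[ \pi_N=\E\,\pi(q_1,\dots,q_n),\qquad \pi_\infty=\E\,\pi(x_1^m,\dots,x_n^m). \]
These numbers do not involve the labels or any kernel.

\subsection{Least Squares Regression From $m$ Points}

Let $(x,y)\sim\rho$ and $B\sim x^m$. We denote the law of $(B,y)$ by $P$, the law of $B$ by $Q$, and the norm of $L^2(Q)$ by $\|\cdot\|_Q$. There are two regression functions,
\[ f_\rho(x)=\E[y|x],\qquad F_m(B)=\E[y|B], \]
both taken with values in $[-M,M]$. The second is the best predictor for a new distribution that is seen through $m$ points. The test risk and the training risk of $F:\cX^m\to\mathbb R$ are
\[ \cE(F)=\int(F(B)-y)^2dP=\cE(F_m)+\|F-F_m\|_Q^2,\qquad \hat\cE(F)=\frac1n\sum_{j=1}^n\int(F-y_j)^2dq_j . \]

\subsection{Solving DR With Sub-Bag SGD}

Let $G$ be a continuous kernel on $\cX$, with mean embedding $\mu_x=\int G(s,\cdot)\,dx(s)\in\cH_G$. Let $K$ be a continuous kernel on $\mu(\cM)$ with RKHS $\cH_K$, whose norm we write as $\|\cdot\|$. By compactness, $\gamma^2=\sup_sG(s,s)$ and $\kappa^2=\sup_uK(u,u)$ are finite and $\cH_K$ is separable. For $B=(s_1,\dots,s_m)$ and $g\in\cH_K$ we abbreviate
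\[ \mu_B=\frac1m\sum_{i=1}^mG(s_i,\cdot),\qquad K_B=K(\mu_B,\cdot),\qquad g(B)=g(\mu_B). \]
At step $t$, we draw $b$ independent uniform indices $j_{t,i}\in\{1,\dots,n\}$ and then independent sub-bags $B_{t,i}\sim q_{j_{t,i}}$. With $h_0=0$, step size $0<\eta\le1/(4\kappa^2)$ and even $T$, we set
\begin{equation}\label{eq:algo}
h_{t+1}=h_t-\frac\eta b\sum_{i=1}^b\big(h_t(B_{t,i})-y_{j_{t,i}}\big)K_{B_{t,i}},\qquad \bar h_T=\frac2T\sum_{t=T/2+1}^Th_t .
\end{equation}
The output $\hat F_T$ is $\bar h_T$ clipped to $[-M,M]$. The iterates themselves are not clipped. For $m=N$, \eqref{eq:algo} is the algorithm of \cite{M21}.

\paragraph{Main goals:} We study the excess risk $\|\hat F_T-F_m\|_Q^2$ and the generalization gap $\cE(\hat F_T)-\hat\cE(\hat F_T)$, in expectation over all sampling. The question is:
\begin{center}
\emph{If SGD also resamples inside the bags, does it still have to be stopped?}
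\end{center}

\section{Main Results}
\label{sec:results}

Let $\Sigma=\int K_B\otimes K_B\,dQ$, with effective dimension $\cN(\lambda)=\tr(\Sigma(\Sigma+\lambda)^{-1})$. We measure approximation and capacity by
\[ \cA(\lambda)=\inf_{g\in\cH_K}\big\{\|g-F_m\|_Q^2+\lambda\|g\|^2\big\},\qquad \Gamma(\lambda)=\log\det(I+\Sigma/\lambda)=\int_\lambda^\infty\cN(s)\frac{ds}s . \]
The quantity $\lambda\Gamma(\lambda)$ is at most $\kappa^2$ and decreases to $0$ as $\lambda\downarrow0$, because $\Sigma$ has finite trace. Our first result needs no further assumption.

\begin{theorem}[Finite Time]\label{thm:finite}
Let $m\le N\le\infty$ and $\lambda=(\eta T)^{-1}$. With an absolute constant $C$,
\[ \E\|\hat F_T-F_m\|_Q^2\le C\cA(\lambda)+CM^2\left(\min\Big\{\pi_\infty,\frac{\Gamma(\lambda)}n\Big\}+\frac{m\,\Gamma(\lambda)}{nN}+\frac{\Gamma(\lambda)}{bT}\right). \]
\end{theorem}

The three terms in the bracket come from the first-stage sample, the second-stage sample and the draws of the algorithm. The first never exceeds $\pi_\infty$, and the third decreases to zero with $T$. Only the second can grow without bound, and it vanishes for $N=\infty$.

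\subsection{Training Without Early Stopping}

To let $T\to\infty$ we take kernels that can fit anything.

\begin{assumption}[Universality]\label{ass:univ}
The functions $B\mapsto g(B)$, $g\in\cH_K$, are uniformly dense in the continuous symmetric functions on $\cX^m$.
\end{assumption}

This holds for all $m$ if $G$ is characteristic and $K$ is universal, for instance Gaussian \cite{CS10}. In what follows, $\eta$ and $b$ are fixed and otherwise arbitrary.

\begin{theorem}[Overfitting and Identification]\label{thm:limit}
Let Assumption \ref{ass:univ} hold and $m\le N\le\infty$. There is an absolute constant $C$ such that, as $T\to\infty$:
\begin{enumerate}
\item Given the data, $\|\hat F_T-\hat F_\infty\|_{\hat Q}\to0$ in mean square, where $\hat F_\infty=\sum_jy_jw_j$.
\item $\limsup\E\|\hat F_T-F_m\|_Q^2\le CM^2\pi_N$.
\item If $\operatorname{Var}(y|x)\ge\sigma^2$ almost surely, every limit point of $\E[\cE(\hat F_T)-\hat\cE(\hat F_T)]$ lies in the interval $[\sigma^2\pi_N,\;CM^2\pi_N]$.
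\end{enumerate}
\end{theorem}

We next compare SGD with all other methods. For a Borel set $\Theta\subseteq\cM$, let $\mathcal P(\Theta)$ consist of all meta distributions on $\Theta\times[-M,M]$, and let
\[ \Pi(\Theta)=\sup_{x_1,\dots,x_n\in\Theta}\pi(x_1^m,\dots,x_n^m). \]

\begin{theorem}[Minimax Optimality on Every Class]\label{thm:minimax}
Let $\Theta\ne\emptyset$, $n\ge2$ and $m\ge1$ be arbitrary. Every estimator $\hat F$, even one that observes $x_1,\dots,x_n$ exactly, satisfies
\[ \sup_{\rho\in\mathcal P(\Theta)}\E\|\hat F-F_m\|_Q^2\ge\frac{M^2}4\,\Pi(\Theta). \]
Under Assumption \ref{ass:univ}, SGD with $N=\infty$ satisfies, with an absolute constant $C$,
\[ \sup_{\rho\in\mathcal P(\Theta)}\limsup_{T\to\infty}\E\|\hat F_T-F_m\|_Q^2\le CM^2\,\Pi(\Theta). \]
\end{theorem}

The lower bound is proved by averaging over finitely many meta distributions. It therefore also applies to $\sup_\rho\limsup_T$ along any sequence of estimators.

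If the members of $\Theta$ have densities bounded by $A$ with respect to one probability measure, then \eqref{eq:pistar} gives $\Pi(\Theta)\le A^m/n$. For fixed $m$ this is a parametric rate, with no smoothness at all. We make the dependence on $m$ precise for three classes. In the last two, $\Theta$ consists of densities with values in $[c_0,1/c_0]$ with respect to one probability measure, and $\|\cdot\|_2$ is the corresponding $L^2$ norm.
\begin{itemize}
\item[(F)] \emph{Finite alphabet:} $\cX$ has $d+1$ elements, $\Theta=\cM$, and $\|\cdot\|_2$ is the Euclidean norm.
\item[(P)] \emph{Parametric:} $(\Theta,\|\cdot\|_2)$ is a bi-Lipschitz image of $[0,1]^d$.
\item[(NP)] \emph{Non-parametric:} the logarithm of the $\epsilon$-covering number of $(\Theta,\|\cdot\|_2)$ is of exact order $\epsilon^{-a}$ as $\epsilon\to0$, for some $a>0$.
\end{itemize}

\begin{corollary}[Learning Rates]\label{cor:rates}
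With constants depending only on $\Theta$:
\begin{enumerate}
\item In cases (F) and (P), $\Pi(\Theta)\asymp\min\{1,m^{d/2}/n\}$.
\item In case (NP), $c\min\{1,\exp(cm^{\frac a{2+a}})/n\}\le\Pi(\Theta)\le\exp(Cm^{\frac a{2+a}})/n$.
\item In case (F), $\pi_N\le Cm^{d/2}/n$ for all $N\ge2m$. Under Assumption \ref{ass:univ}, SGD run forever is therefore minimax optimal already with stored bags of size $2m$.
\end{enumerate}
\end{corollary}

\subsection{Learning the First-Stage Regression Function}

The target in \cite{SSPG16,M21} is $f_\rho$. We estimate it by averaging predictions over sub-bags, $\hat f_T(x)=\int\hat F_T\,dx^m$. Below, $L^2$ refers to the law of $x$, and $L_K$ is the integral operator of $K(\mu_x,\mu_{x'})$ on $L^2$. We start from the H\"older and source conditions of \cite{M21}.

\begin{corollary}[Source Condition]\label{cor:source}
Suppose that $\|K(u,\cdot)-K(v,\cdot)\|\le L\|u-v\|_{\cH_G}^\alpha$ for some $\alpha\in(0,1]$, and that $f_\rho=L_K^rh$ with $\|h\|_{L^2}\le R$ and $0<r\le\frac12$. Then, for all $T$ and $m\le N\le\infty$,
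\[ \E\|\hat f_T-f_\rho\|_{L^2}^2\le CR^2\Big(\frac1{\eta T}+\frac{L^2\gamma^{2\alpha}}{m^\alpha}\Big)^{2r}+CM^2\Big(\pi_\infty+\frac{\kappa^2\eta}b+\frac{\kappa^2\eta Tm}{nN}\Big). \]
\end{corollary}

In the limit $T\to\infty$, no condition linking $f_\rho$ to the kernels is needed. We call $\rho$ \emph{dominated} if almost every $x$ has a density with respect to one fixed probability measure.

\begin{corollary}[Consistency and H\"older Functionals]\label{cor:holder}
Let Assumption \ref{ass:univ} hold for all $m$, let $N=\infty$, and put $\mathcal R_{n,m}=\limsup_T\E\|\hat f_T-f_\rho\|_{L^2}^2$.
\begin{enumerate}
\item If $\rho$ is dominated, there is a sequence $m_n\to\infty$, depending only on the law of $x$, with $\mathcal R_{n,m_n}\to0$. If $\rho$ is not dominated, then $\inf_{n,m}\pi_\infty>0$.
\item Let $\rho\in\mathcal P(\Theta)$ and $|f_\rho(x)-f_\rho(x')|\le R\|x-x'\|_2^\beta$ on $\Theta$, with $0<\beta\le1$. In cases (F) and (P),
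\[ m\asymp n^{\frac2{2\beta+d}}\quad\text{gives}\quad\mathcal R_{n,m}\lesssim n^{-\frac{2\beta}{2\beta+d}}. \]
In case (F) this holds for every $N\ge2m$. In case (NP), $m=\lceil c(\log n)^{\frac{2+a}a}\rceil$ with a small $c>0$ gives $\mathcal R_{n,m}\lesssim(\log n)^{-2\beta/a}$, and this rate is minimax optimal.
\end{enumerate}
\end{corollary}

The polynomial rate is the classical minimax rate for a $\beta$-H\"older function of $d$ directly observed variables \cite{S82}.

\subsection{The Onset of Overfitting}

Finally, we compute the limit exactly in one model. The inputs are the normal laws $x=\mathsf N(\vartheta,I_d)$ with $\vartheta\sim\mathsf N(0,v_0I_d)$. We identify $\mathbb R^d$ with the interior of a compact cube, which does not affect the weights $w_j$. The labels are pure noise: centered, independent of $x$, with variance $\sigma^2$. Put $v=mv_0$ and
\[ \mathcal I(s)=\frac12\log(1+sv)-\frac{s(1-s)v}{2(1+sv)^2},\qquad s\ge0 . \]
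This function increases from $0$ to $\infty$. Its value $\mathcal I(1)=\frac12\log(1+mv_0)$ is the capacity of a Gaussian channel with signal-to-noise ratio $mv_0$.

\begin{theorem}[Phase Transition]\label{thm:gauss}
Let $N=\infty$ and let Assumption \ref{ass:univ} hold. Fix $m$ and $v_0$. Let first $T\to\infty$, and then $n,d\to\infty$ with $d^{-1}\log n\to\varrho>0$.
\begin{enumerate}
\item If $\varrho>\frac12\log(1+mv_0)$, then $\E\hat\cE(\hat F_T)\to\sigma^2$ and $\E\cE(\hat F_T)\to\sigma^2$.
\item If $\varrho<\frac12\log(1+mv_0)$, then $\E\hat\cE(\hat F_T)\to0$ and $\E\cE(\hat F_T)\to(2-s_*)\sigma^2$, where $s_*\in(0,1)$ solves $\mathcal I(s_*)=\varrho$.
\end{enumerate}
\end{theorem}

\section{Discussion of Results}
\label{sec:discussion}

\paragraph{High level comments.} By Theorem \ref{thm:limit} and \eqref{eq:pistar}, with noisy labels the generalization gap of unstopped SGD tends to zero if and only if the best chance of tracing a sub-bag to its source does. The kernels, the step size and the mini-batch size affect only how fast the limit in $L^2(\hat Q)$ is approached. The sub-bag size takes over the role of the regularization parameter. Its critical order is $n^{2/d}$ in the parametric case and $(\log n)^{(2+a)/a}$ in the non-parametric case. In Theorem \ref{thm:gauss} the training risk jumps at the threshold, whereas the test risk rises continuously towards the nearest neighbour value $2\sigma^2$.

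\paragraph{Comparison to two-stage methods with whole bags.} The bounds in \cite{SSPG16,FGZ20,M21,BBGL23} rest on source and capacity conditions and become void when the regularization is removed. For SGD, Theorem \ref{thm:limit} shows that a gap does remain: if $N<\infty$ and the $x_j$ have no atoms, the stored bags are disjoint and $\pi_N=1$. Sub-bags postpone this memorization. In Theorem \ref{thm:finite} the unbounded term has sample size $nN/m$ in place of $n$.

This also improves rates. Suppose that $\cA(\lambda)\lesssim\lambda^{2r}$ and $\cN(\lambda)\lesssim\lambda^{-\nu}$, the usual conditions applied to $F_m$ and $Q$. Choosing $\eta T\asymp(nN/m)^{1/(2r+\nu)}$ and $bT\ge nN/m$ gives
\[ \E\|\hat F_T-F_m\|_Q^2\lesssim\pi_\infty+(nN/m)^{-\frac{2r}{2r+\nu}} . \]
For bounded densities and fixed $m$, this is $O(1/n)$ once $N\ge n^{\nu/(2r)}$. The rate from $n$ whole bags of size $m$ is $n^{-2r/(2r+\nu)}$. A two-term rate of this shape is known for the mean of functional data \cite{CY11}.

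On a finite alphabet the advantage persists forever. For $m=N$, the number $n\pi_N$ is the expected number of distinct histograms. Under the uniform law on the simplex all histograms are equally likely, so $\pi_N\asymp\min\{1,m^d/n\}$. Using at most half of each bag per step replaces $m^d$ by $m^{d/2}$.

\paragraph{Comparison to training with noise.} Perturbing the inputs is an old form of regularization \cite{HK92,B95,CWBV00}. That the unconstrained least squares solution is then of Nadaraya--Watson type, as in part 1 of Theorem \ref{thm:limit}, was observed for additive noise by Webb \cite{W94}. Repeated noisy copies of an input are used in \cite{CSS10} for a different purpose, namely to obtain unbiased gradients. Explicit smoothers for H\"older functionals of densities appear in \cite{PRSW13}; they require a density estimate for each bag, which \eqref{eq:algo} does not. To our knowledge, the bound of Theorem \ref{thm:finite}, the two-sided description of the gap and the optimality on every class are new.

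\paragraph{Comparison to information theory.} Guessing from the posterior is the stochastic likelihood decoder \cite{YAG13}. The closeness of $\hat Q$ to $Q$ is the soft covering phenomenon \cite{HV93,GGNP20}. Related ideas give the sample size of importance sampling \cite{CD18} and generalization bounds for stochastic representations \cite{SST10}. Our Lemma \ref{lem:cover} bounds the covering error by a multiple of $\pi$ itself, which is why the upper and lower bounds match. The transition in Theorem \ref{thm:gauss} is the freezing transition of a random energy model, found for kernel density estimators and diffusion models in \cite{BM24,BBBM24}.

\paragraph{Some additional remarks on scope.} Our bounds hold in expectation and for the clipped output. The time needed to approach the limit depends on $\rho$ through $\cA$, and Theorem \ref{thm:minimax} does not assert that it is uniform over $\mathcal P(\Theta)$. We do not claim that the term containing $N$ in Theorem \ref{thm:finite} is sharp. For estimating $f_\rho$, our results do not exploit $r>\frac12$ or $\beta>1$, so early stopping with whole bags can be better for very smooth targets.

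\begin{thebibliography}{99}\small
\bibitem{AC11} J.-Y. Audibert and O. Catoni. Robust linear least squares regression. \emph{Ann. Statist.}, 39, 2011.
\bibitem{BBGL23} F. Bachoc, L. B\'ethune, A. Gonz\'alez-Sanz, and J.-M. Loubes. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335, 2023.
\bibitem{BBBM24} G. Biroli, T. Bonnaire, V. de Bortoli, and M. M\'ezard. Dynamical regimes of diffusion models. \emph{Nat. Commun.}, 15, 2024.
\bibitem{BM24} G. Biroli and M. M\'ezard. Kernel density estimators in large dimensions. Preprint, 2024.
\bibitem{B95} C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. \emph{Neural Comput.}, 7, 1995.
\bibitem{CY11} T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.}, 39, 2011.
\bibitem{CSS10} N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Online learning of noisy data with kernels. In \emph{COLT}, 2010.
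\bibitem{CWBV00} O. Chapelle, J. Weston, L. Bottou, and V. Vapnik. Vicinal risk minimization. In \emph{NIPS}, 2000.
\bibitem{CD18} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28, 2018.
\bibitem{CS10} A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. In \emph{NIPS}, 2010.
\bibitem{E69} P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. \emph{Ark. Mat.}, 8, 1969.
\bibitem{FGZ20} Z. Fang, Z.-C. Guo, and D.-X. Zhou. Optimal learning rates for distribution regression. \emph{J. Complexity}, 56, 2020.
\bibitem{GGNP20} Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory}, 66, 2020.
\bibitem{HV93} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
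\bibitem{H63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{HK92} L. Holmstr\"om and P. Koistinen. Using additive noise in back-propagation training. \emph{IEEE Trans. Neural Netw.}, 3, 1992.
\bibitem{JPS26} T. Jahn, L. Pillaud-Vivien, and A. Schertzer. Minimax-optimal early stopping for SGD via the discrepancy principle. arXiv:2609.11273, 2026.
\bibitem{JKKNS18} P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. \emph{JMLR}, 18, 2018.
\bibitem{KK26} K. Kim and J. Kim. Semi-supervised learning with noisy proxy covariates: generalization bounds and distribution regression. arXiv:2606.00512, 2026.
\bibitem{LR17} J. Lin and L. Rosasco. Optimal rates for multi-pass stochastic gradient methods. \emph{JMLR}, 18, 2017.
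\bibitem{M21} N. M\"ucke. Stochastic gradient descent meets distribution regression. In \emph{AISTATS}, 2021.
\bibitem{MNR19} N. M\"ucke, G. Neu, and L. Rosasco. Beating SGD saturation with tail-averaging and minibatching. In \emph{NeurIPS}, 2019.
\bibitem{PRB18} L. Pillaud-Vivien, A. Rudi, and F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. In \emph{NeurIPS}, 2018.
\bibitem{PY97} J. Pitman and M. Yor. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.}, 25, 1997.
\bibitem{PRSW13} B. P\'oczos, A. Rinaldo, A. Singh, and L. Wasserman. Distribution-free distribution regression. In \emph{AISTATS}, 2013.
\bibitem{SST10} O. Shamir, S. Sabato, and N. Tishby. Learning and generalization with the information bottleneck. \emph{Theoret. Comput. Sci.}, 411, 2010.
\bibitem{SHS09} I. Steinwart, D. Hush, and C. Scovel. Optimal rates for regularized least squares regression. In \emph{COLT}, 2009.
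\bibitem{S82} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.
\bibitem{SSPG16} Z. Szab\'o, B. Sriperumbudur, B. P\'oczos, and A. Gretton. Learning theory for distribution regression. \emph{JMLR}, 17, 2016.
\bibitem{WLD26} Y. Wang, X. Liu, and Y. Ding. Scalable and adaptive distribution regression via random features. arXiv:2610.24892, 2026.
\bibitem{W94} A. R. Webb. Functional approximation by feed-forward networks: a least-squares approach to generalization. \emph{IEEE Trans. Neural Netw.}, 5, 1994.
\bibitem{YAG13} M. H. Yassaee, M. R. Aref, and A. Gohari. A technique for deriving one-shot achievability results in network information theory. In \emph{ISIT}, 2013.
\end{thebibliography}

\appendix

\section{First Results}

For finite measures, let $H^2(\omega,\omega')=\int(\sqrt{d\omega}-\sqrt{d\omega'})^2$. The triangle inequality in $L^2$ gives, for every bounded measurable $\psi$,
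\begin{equation}\label{eq:transfer}
\|\psi\|_Q\le\|\psi\|_{\hat Q}+\|\psi\|_\infty H(\hat Q,Q).
\end{equation}
This holds for all $\psi$ at once, so $\psi$ may depend on the data.

\begin{lemma}\label{lem:cover}
For $m\le N\le\infty$,
\[ \E H^2(\hat Q,Q)\le C\pi_N,\qquad \E\|\hat F_\infty-F_m\|_{\hat Q}^2\le CM^2\pi_N . \]
\end{lemma}

\begin{proof}
The pairs $(q_j,y_j)$ are i.i.d., with $\E[q_j\otimes\delta_{y_j}]=P$. For a measurable $a:[-M,M]\to[1,3]$, put $\hat Q_a=\frac1n\sum_ja(y_j)q_j$ and $Q_a=\E\hat Q_a$. We claim that
\begin{equation}\label{eq:cover}
\E H^2(\hat Q_a,Q_a)\le18\pi_N .
\end{equation}
Take an independent copy of the $n$ pairs. Let $\hat Q_a'$ be built from the copy, and let $\hat Q_a^{(j)}$ be obtained by replacing only the $j$-th pair. By convexity of $H^2$, the left side of \eqref{eq:cover} is at most $\E H^2(\hat Q_a,\hat Q_a')$.

We use Enflo's inequality \cite{E69}. If $\Phi$ maps $\{\pm1\}^n$ to a Hilbert space, $\varepsilon$ is uniform, and $\varepsilon^{(j)}$ is $\varepsilon$ with sign $j$ flipped, then
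\[ \E\|\Phi(\varepsilon)-\Phi(-\varepsilon)\|^2\le\sum_j\E\|\Phi(\varepsilon)-\Phi(\varepsilon^{(j)})\|^2 . \]
Indeed, in Walsh coefficients the two sides are $4\sum_{|S|\text{ odd}}\|\Phi_S\|^2$ and $4\sum_S|S|\|\Phi_S\|^2$. Condition on all $2n$ pairs and fix a measure dominating their first components. Let $\varepsilon_j$ select pair $j$ or its copy, and let $\Phi(\varepsilon)$ be the square root of the density of the resulting mixture. By exchangeability,
\[ \E H^2(\hat Q_a,\hat Q_a')\le\sum_j\E H^2(\hat Q_a,\hat Q_a^{(j)}). \]
For $c,p,p'\ge0$ we have $(\sqrt{c+p}-\sqrt{c+p'})^2\le\frac{p^2}{c+p}+\frac{p'^2}{c+p'}$. Apply this with $p$ and $p'$ the densities of the two versions of the $j$-th summand, and $c$ the density of the rest. The two resulting integrals have the same expectation, so
\[ \E H^2(\hat Q_a,\hat Q_a^{(j)})\le2\,\E\int\frac{a(y_j)^2w_j^2}{\sum_ia(y_i)w_i}\,d\hat Q\le18\,\E\int w_j^2\,d\hat Q . \]
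This proves \eqref{eq:cover}, and $a\equiv1$ gives the first assertion.

Now let $a(y)=2+y/M$. Then $\hat Q_a=a(\hat F_\infty)\hat Q$ and $Q_a=a(F_m)Q$, so
\[ \Big\|\sqrt{a(\hat F_\infty)}-\sqrt{a(F_m)}\Big\|_{\hat Q}\le H(\hat Q_a,Q_a)+\sqrt3\,H(\hat Q,Q). \]
Since $|y-y'|\le2\sqrt3M|\sqrt{a(y)}-\sqrt{a(y')}|$, the second assertion follows.
\end{proof}

\begin{lemma}\label{lem:codes}
Let $p_i$ be the densities of probability measures $q_i$ with respect to a common measure.
\begin{enumerate}
\item If $\{1,\dots,n\}$ splits into $k$ groups with $\int p_i^2/p_j\le A$ for $i,j$ in the same group, then $\pi(q_1,\dots,q_n)\le kA/n$.
\item Let $k\le n$ and suppose $\sum_{j\le k,\,j\ne i}\int\sqrt{p_ip_j}\le1$ for all $i\le k$. Then a list of length $n$ in which $q_1,\dots,q_k$ are repeated as evenly as possible has $\pi\ge k/(4n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:pi}, $n\pi=\int\sum_ip_i^2/\sum_jp_j$. For part 1, sum over the groups $S$ and use the inequality of harmonic and arithmetic means:
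\[ \frac{\sum_ip_i^2}{\sum_jp_j}\le\sum_S\frac{\sum_{i\in S}p_i^2}{\sum_{j\in S}p_j}\le\sum_S\frac1{|S|^2}\sum_{i,j\in S}\frac{p_i^2}{p_j}. \]
For part 2,
\[ 1-\pi(q_1,\dots,q_k)=\frac1k\sum_{i\ne j}\int\frac{p_ip_j}{\sum_lp_l}\le\frac1{2k}\sum_{i\ne j}\int\sqrt{p_ip_j}\le\frac12 . \]
The multiplicities $n_i$ differ by a factor of at most two. Hence the long list satisfies
\[ n\pi=\int\frac{\sum_in_ip_i^2}{\sum_in_ip_i}\ge\frac k2\,\pi(q_1,\dots,q_k)\ge\frac k4 .\qedhere \]
\end{proof}

The next lemma restates standard one-shot coding bounds; the first is from \cite{YAG13}.

\begin{lemma}\label{lem:info}
Suppose that the law of $(x,B)$ has a density $\ell$ with respect to the product of its marginals. Then, for every $\epsilon>0$,
\[ \E\frac{\ell(x,B)}{\ell(x,B)+n}\le\pi_\infty\le\Prob\big(\ell(x,B)>\epsilon n\big)+\epsilon . \]
\end{lemma}

\begin{proof}
Let $B\sim x_1^m$ and $\ell_j=\ell(x_j,B)$. By symmetry $\pi_\infty=\E w_1$, with $w_1=\ell_1/\sum_j\ell_j$. Given $(x_1,B)$, each $\ell_j$ with $j\ge2$ has mean one, so Jensen's inequality gives the lower bound. For the upper bound, let $\E'$ refer to $B\sim Q$ independent of all $x_j$. Then $\E[w_1\mathbf 1_{\ell_1\le\epsilon n}]=\E'[\ell_1w_1\mathbf 1_{\ell_1\le\epsilon n}]\le\epsilon n\,\E'w_1\le\epsilon$.
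\end{proof}

\section{Results for Tail-Averaged SGD}

Let $P_0$ be a law on $\cX^m\times[-M,M]$. Define its marginal $Q_0$, its regression function $F_0$, and $\Sigma_0$, $\Gamma_0$ as we did for $P$. We call a random probability measure $\tilde P$ a \emph{$k$-average for $P_0$} if it is a conditional expectation of $\frac1k\sum_{i=1}^k\delta_{z_i}$, where the $z_i$ are independent and their laws average to $P_0$. For $k=\infty$ we mean $\tilde P=P_0$. Objects built from $\tilde P$ carry a tilde. We write $\tilde P\phi=\int\phi\,d\tilde P$ and $\tilde\cE(f)=\tilde P(f-y)^2$.

\begin{proposition}\label{prop:sgd}
Run \eqref{eq:algo} on independent draws from a $k$-average $\tilde P$ for $P_0$, and let $\lambda=(\eta T)^{-1}$. For every $g\in\cH_K$,
\[ \E\|\hat F_T-F_0\|_{Q_0}^2\le C\big(\|g-F_0\|_{Q_0}^2+\lambda\|g\|^2\big)+CM^2\Gamma_0(\lambda)\Big(\frac1k+\frac1{bT}\Big). \]
\end{proposition}

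The proof combines clipping \cite{SHS09}, PAC-Bayesian bounds with Gaussian perturbations \cite{AC11}, and a covariance recursion for SGD \cite{JKKNS18,MNR19}. It uses a smooth version of clipping. Let $\chi$ be the odd function with $\chi(t)=t$ on $[0,M]$ and $\chi'(t)=(2-t/M)_+$ for $t\ge M$. Then $|\chi|\le\frac32M$, and $\chi(t)$ lies between $t$ and its clipped value. For $|y|\le M$ it follows that
\begin{equation}\label{eq:chi}
(t-y)^2\ge(\chi(t)-y)^2+(t-\chi(t))^2,
\end{equation}
and $t\mapsto(\chi(t)-y)^2$ has a $7$-Lipschitz derivative. We fix $g$ and define
\begin{gather*}
\phi_f(B,y)=(\chi(f(B))-y)^2-(F_0(B)-y)^2,\qquad X(f)=\tfrac12P_0\phi_f-\tilde P\phi_f,\\
\Delta=\sup_{f\in\cH_K}\Big\{X(f)-\frac\lambda5\|f\|^2\Big\},\qquad U=\tilde\cE(g)-\tilde\cE(F_0)+2\lambda\|g\|^2 .
\end{gather*}
Note that $P_0\phi_f=\|\chi(f)-F_0\|_{Q_0}^2\ge0$ and $\E U=\|g-F_0\|_{Q_0}^2+2\lambda\|g\|^2$.

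\subsection{Bounding the Sampling Error}

\begin{lemma}\label{lem:delta}
$\E\Delta\le CM^2\Gamma_0(\lambda)/k$.
\end{lemma}

\begin{proof}
For $k=\infty$ we have $\Delta\le0$. Let $k<\infty$ and $\theta=1/(42M^2)$. We have $\phi_f\ge-4M^2$. Factoring the difference of squares gives $P_0\phi_f^2\le21M^2P_0\phi_f$. Since $e^{-u}\le1-u+u^2$ for $u\ge-1$, Jensen's inequality and independence yield
\[ \E e^{-\theta k\tilde P\phi_f}\le\prod_{i=1}^k\E e^{-\theta\phi_f(z_i)}\le\exp\big(-\theta kP_0\phi_f+\theta^2kP_0\phi_f^2\big)\le e^{-\theta kP_0\phi_f/2}. \]
Thus $\E e^{\theta kX(f)}\le1$ for each $f$.

By separability and monotone convergence, it suffices to bound the supremum over a fixed finite-dimensional subspace $V$. Let $A$ be the compression of $\Sigma_0+\tilde\Sigma$ to $V$, let $\Lambda=\log\det(I+A/\lambda)$, and let $s^2=5/(2\theta k)$. On $V$ consider the Gaussian laws
\[ \omega=\mathsf N(0,s^2\lambda^{-1}I),\qquad \omega_f=\mathsf N(f,s^2(A+\lambda)^{-1}). \]
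They satisfy $\mathrm{KL}(\omega_f\|\omega)\le\lambda\|f\|^2/(2s^2)+\Lambda/2$. The variable $Z=\int e^{\theta kX}d\omega$ has $\E Z\le1$. The variational formula for relative entropy gives, for all $f\in V$,
\[ \int X\,d\omega_f\le\frac{\mathrm{KL}(\omega_f\|\omega)+\log Z}{\theta k}\le\frac\lambda5\|f\|^2+\frac{\Lambda/2+\log Z}{\theta k}. \]
Expand the loss to second order at $f(B)$. The linear term has mean zero under $\omega_f$. Integrating the remainder against $P_0+\tilde P$ gives
\[ \Big|X(f)-\int X\,d\omega_f\Big|\le\frac72s^2\tr\big(A(A+\lambda)^{-1}\big)\le\frac72s^2\Lambda . \]
So the supremum over $V$ is at most $(10\Lambda+\log Z)/(\theta k)$. Finally $\E\log Z\le0$, and concavity gives $\E\Lambda\le\log\det(I+2\Sigma_0/\lambda)\le2\Gamma_0(\lambda)$.
\end{proof}

\subsection{Bounding the Gradient Descent Error}

In this subsection and the next we condition on $\tilde P$. The means $f_t=\E h_t$ are the gradient descent iterates for $\frac12\tilde\cE$. A bar denotes the tail average, as in \eqref{eq:algo}.

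\begin{lemma}\label{lem:gd}
We have
\[ \tilde\cE(\bar f_T)-\tilde\cE(F_0)+\frac\lambda5\|\bar f_T\|^2\le U,\qquad \frac1T\sum_{t=0}^{T}\|f_t-\chi(f_t)\|_{\tilde Q}^2\le U+\Delta . \]
\end{lemma}

\begin{proof}
Let $S:\cH_K\to L^2(\tilde P)$ be the inclusion, and let $\xi$ be the spectral measure of $SS^*/\lambda$ associated with the vector $y$. Put $p(z)=\frac2T\sum_{t=T/2+1}^T(1-z/T)^t$. Then
\[ \tilde\cE(\bar f_T)=\int p^2d\xi,\qquad \lambda\|\bar f_T\|^2=\int\frac{(1-p)^2}z\,d\xi,\qquad \min_f\big\{\tilde\cE(f)+2\lambda\|f\|^2\big\}=\int\frac2{2+z}\,d\xi . \]
On the spectrum, $0\le p\le e^{-z/2}\le\frac2{2+z}$ and $1-p\le\min\{1,z\}$. The first claim follows from
\[ \frac2{2+z}-\Big(\frac2{2+z}\Big)^2=\frac{2z}{(2+z)^2}\ge\frac29\min\{z,1/z\}. \]

The function $\frac12\tilde\cE$ is convex and $\kappa^2$-smooth, so
\[ \eta\big(\tilde\cE(f_{t+1})-\tilde\cE(g)\big)\le\|f_t-g\|^2-\|f_{t+1}-g\|^2 . \]
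Summing, and using $\|f_T-g\|^2\ge\frac12\|f_T\|^2-\|g\|^2$, we get
\[ \frac1T\sum_{t=1}^T\tilde\cE(f_t)\le\tilde\cE(F_0)+U-\frac\lambda2\|f_T\|^2 . \]
The sequence $\lambda\|f_t\|^2=\int z^{-1}(1-(1-z/T)^t)^2d\xi$ is non-decreasing. By the definition of $\Delta$, therefore,
\[ \tilde\cE(\chi(f_t))\ge\tilde\cE(F_0)-\Delta-\frac\lambda5\|f_T\|^2\qquad(t\le T). \]
Subtract these two bounds and apply \eqref{eq:chi}. The term $t=0$ vanishes.
\end{proof}

\subsection{Bounding the SGD Variance}

\begin{lemma}\label{lem:var}
$\E\|(\tilde\Sigma+\lambda)^{1/2}(\bar h_T-\bar f_T)\|^2\le504M^2\tilde\Gamma(\lambda)/(bT)+18(U+\Delta)$.
\end{lemma}

\begin{proof}
For a function $a(B,y)$, let $\zeta_t(a)$ be the average of $a(B,y)K_B$ over the $t$-th mini-batch, minus its mean under $\tilde P$. Put $a_t^1=y-\chi(f_t)$ and $a_t^2=\chi(f_t)-f_t$, where superscripts are indices. By linearity $h_t-f_t=e_t^1+e_t^2$, with $e_0^i=0$ and
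\[ e_{t+1}^i=(I-\eta\tilde\Sigma)e_t^i+\eta\zeta_t^i,\qquad \zeta_t^i=\zeta_t(a_t^i-e_t^i). \]
The $\zeta_t^i$ are martingale differences, and
\begin{equation}\label{eq:noise}
\E[\zeta_t^i\otimes\zeta_t^i]\preceq\frac2b\int\Big((a_t^i)^2+\E\big[e_t^i(B)^2\big]\Big)K_B\otimes K_B\,d\tilde P .
\end{equation}
Unrolling the recursion gives $\bar e_T^i=\sum_{t<T}W_t(\tilde\Sigma)\zeta_t^i$, where $W_t(u)$ is $2\eta/T$ times a sum of at most $T/2$ distinct powers of $1-\eta u$. Hence $0\le W_t(u)\le\min\{\eta,\frac2{Tu}\}\le\frac3{T(u+\lambda)}$, and
\begin{equation}\label{eq:avg}
\E\|(\tilde\Sigma+\lambda)^{1/2}\bar e_T^i\|^2\le\frac9{T^2}\sum_{t<T}\tr\big((\tilde\Sigma+\lambda)^{-1}\E[\zeta_t^i\otimes\zeta_t^i]\big).
\end{equation}

\textbf{The case $i=1$.} Here $(a_t^1)^2\le7M^2$. We show by induction that $\E[e_t^1\otimes e_t^1]\preceq cI$ with $c=28\eta M^2$. If this holds at time $t$, then $\E[e_t^1(B)^2]\le c\kappa^2\le7M^2$, so \eqref{eq:noise} is at most $28M^2\tilde\Sigma/b$. Consequently
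\[ \E[e_{t+1}^1\otimes e_{t+1}^1]\preceq c(I-\eta\tilde\Sigma)^2+c\eta\tilde\Sigma\preceq cI . \]
Thus \eqref{eq:avg} is at most $252M^2\tilde\cN(\lambda)/(bT)$, and $\tilde\cN\le\tilde\Gamma$.

\textbf{The case $i=2$.} Let $u_t=\E\|e_t^2\|_{\tilde Q}^2$ and $v_t=\|a_t^2\|_{\tilde Q}^2$. By \eqref{eq:noise}, $\E\|\zeta_t^2\|^2\le2\kappa^2(u_t+v_t)$. Since $\eta\kappa^2\le\frac14$,
\[ \E\|e_{t+1}^2\|^2\le\E\|e_t^2\|^2-\eta u_t+\frac\eta2(u_t+v_t). \]
It follows that $\sum_{t<T}u_t\le\sum_{t<T}v_t$. By Lemma \ref{lem:gd}, \eqref{eq:avg} is at most $\frac{36\kappa^2}{T^2\lambda}\sum_{t<T}v_t\le9(U+\Delta)$. Adding the two cases, with a factor two, proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sgd}]
Pointwise, $|\hat F_T-F_0|\le|\chi(\bar h_T)-F_0|$. The definition of $\Delta$ and \eqref{eq:chi} give
\[ \tfrac12\|\hat F_T-F_0\|_{Q_0}^2\le\tfrac12P_0\phi_{\bar h_T}\le\Delta+\tilde\cE(\bar h_T)-\tilde\cE(F_0)+\frac\lambda5\|\bar h_T\|^2 . \]
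The right side is quadratic in $\bar h_T$, whose conditional mean is $\bar f_T$. By Lemmas \ref{lem:gd} and \ref{lem:var}, its expectation given $\tilde P$ is at most $19(U+\Delta)+504M^2\tilde\Gamma(\lambda)/(bT)$. Now take expectations, using Lemma \ref{lem:delta} and $\E\tilde\Gamma\le\Gamma_0$, which holds by concavity.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Risk Bounds}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The algorithm draws from $\tilde P=\frac1n\sum_jq_j\otimes\delta_{y_j}$. One sub-bag from each example gives $n$ independent draws from $P$, so $\tilde P$ is an $n$-average for $P$. Proposition \ref{prop:sgd} yields the bound with $\Gamma(\lambda)/n$.

For the bound with $\pi_\infty$, condition on $D$ and let $P_0=\frac1n\sum_jx_j^m\otimes\delta_{y_j}$. If $N=\infty$, then $\tilde P=P_0$. Otherwise we use Hoeffding's blocking device \cite{H63}: permute each stored bag at random and cut out $\lfloor N/m\rfloor$ disjoint blocks of size $m$. Given $D$, the blocks are independent, and those from bag $j$ have law $x_j^m$. Averaging over the permutations shows that $\tilde P$ is a $k$-average for $P_0$, with $k=n\lfloor N/m\rfloor\ge nN/(2m)$.

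The objects $Q_0$ and $F_0$ are the $\hat Q$ and $\hat F_\infty$ of the case $N=\infty$. By \eqref{eq:transfer},
\begin{equation}\label{eq:split}
\|\hat F_T-F_m\|_Q\le\|\hat F_T-F_0\|_{Q_0}+\|F_0-F_m\|_{Q_0}+2MH(Q_0,Q).
\end{equation}
By Lemma \ref{lem:cover}, the last two terms have mean square at most $CM^2\pi_\infty$. Apply Proposition \ref{prop:sgd} to the first and average over $D$. Since $\E Q_0=Q$, we have $\E\Gamma_0\le\Gamma$ and
\[ \E\|g-F_0\|_{Q_0}^2\le2\|g-F_m\|_Q^2+CM^2\pi_\infty . \]
Taking the infimum over $g$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Condition on all data and apply Proposition \ref{prop:sgd} with $P_0=\tilde P$ and $k=\infty$, so that $Q_0=\hat Q$ and $F_0=\hat F_\infty$. The $q_j$ are exchangeable, so $\hat F_\infty$ is symmetric. By Assumption \ref{ass:univ} it lies in the closure of $\cH_K$ in $L^2(\hat Q)$. Moreover $\Gamma_0(\lambda)/T=\eta\lambda\Gamma_0(\lambda)\to0$. This proves part 1. Part 2 follows from \eqref{eq:split}, Lemma \ref{lem:cover} and bounded convergence.

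For part 3, use $\hat\cE(F)=\hat\cE(\hat F_\infty)+\|F-\hat F_\infty\|_{\hat Q}^2$ and $\E\hat\cE(F_m)=\cE(F_m)$. Together with part 1 these give
\begin{equation}\label{eq:train}
\E\hat\cE(\hat F_T)\to\cE(F_m)-\E\|\hat F_\infty-F_m\|_{\hat Q}^2 .
\end{equation}
The expected gap is therefore $\E\|\hat F_T-F_m\|_Q^2+\E\|\hat F_\infty-F_m\|_{\hat Q}^2+o(1)$, and the upper bound follows. Given the $x_j$ and their bags, the labels are independent with variance at least $\sigma^2$. So $\hat F_\infty(B)$ has conditional variance at least $\sigma^2\sum_jw_j(B)^2$. Integrating against $\hat Q$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The upper bound follows from Theorem \ref{thm:limit}, since $\pi_\infty\le\Pi(\Theta)$. For the lower bound, fix $x_1',\dots,x_n'\in\Theta$, and let $w_j$ and $\pi$ be defined by \eqref{eq:pi} for the measures $(x_j')^m$. Draw $\xi$ uniformly from $\{\pm M\}^n$, and let $\rho_\xi$ be the law of $(x_J',\xi_J)$ for a uniform index $J$. Under $\rho_\xi$ we have $Q=\frac1n\sum_j(x_j')^m$ and $F_m=\sum_j\xi_jw_j$.

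Reveal to the estimator the indices of its $n$ training examples. The signs at the unseen indices remain independent and centered. Thus the posterior variance of $F_m(B)$ is $M^2\sum_{j\text{ unseen}}w_j(B)^2$. Each index is unseen with probability $(1-1/n)^n\ge\frac14$, so the risk averaged over $\xi$ is at least $M^2\pi/4$.
\end{proof}

\subsection{Learning Rates}

In cases (P) and (NP), let $p_x$ be the density of $x^m$. The bounds on the densities imply
\begin{equation}\label{eq:div}
\int\frac{p_x^2}{p_{x'}}\le e^{m\|x-x'\|_2^2/c_0},\qquad \int\sqrt{p_xp_{x'}}\le e^{-c_0m\|x-x'\|_2^2/8}.
\end{equation}
We put $\epsilon=m^{-1/2}$ in case (P). In case (NP) we put $\epsilon=m^{-1/(2+a)}$, so that $m\epsilon^2=\epsilon^{-a}=m^{a/(2+a)}$.

\begin{proof}[Proof of Corollary \ref{cor:rates}]
For the upper bounds in cases (P) and (NP), group the $x_j$ by an $\epsilon$-cover and apply part 1 of Lemma \ref{lem:codes} with $A=e^{4m\epsilon^2/c_0}$.

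For the lower bounds we use part 2 of that lemma, discarding points if there are more than $n$. In case (P), take the image of a grid of spacing $A'/\sqrt m$. It has at least $(\sqrt m/A')^d$ points. By \eqref{eq:div}, the sums of affinities are at most $\sum_{z\in\mathbb Z^d\setminus\{0\}}e^{-cA'^2|z|^2}\le1$ for a large constant $A'$. Case (F) contains a class of type (P). In case (NP), for large $m$, take $\lfloor e^{c\epsilon^{-a}}\rfloor$ points that are $\epsilon$-separated, with a small $c\le c_0/8$. Bounded $m$ is covered by $\Pi\ge1/n$.

It remains to prove the upper bound in case (F). Identify a sub-bag with its histogram $(k_0,\dots,k_d)$. Let the stored bag have histogram $(N_0,\dots,N_d)$, and let $u=m/N\le\frac12$. The probability of the sub-bag histogram is
\[ \frac{\prod_i\binom{N_i}{k_i}}{\binom Nm}=\frac{\prod_i\Prob(\mathrm{Bin}(N_i,u)=k_i)}{\Prob(\mathrm{Bin}(N,u)=m)}\le C\sqrt m\prod_{i=0}^d(1+k_i)^{-1/2}. \]
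Here the denominator is at least $c/\sqrt m$, since $m$ is the mode and the variance is at most $m$. If $N_iu\ge k_i/2$, the $i$-th factor is at most $C(1+N_iu(1-u))^{-1/2}\le C'(1+k_i)^{-1/2}$. Otherwise it is at most $2/k_i$ by Chebyshev's inequality. Letting $N\to\infty$ gives the same bound for multinomial probabilities.

The largest $k_i$ is at least $m/(d+1)$, so its factor cancels $\sqrt m$. Summing over the other $d$ coordinates gives at most $Cm^{d/2}$. Hence $n\pi^*\le Cm^{d/2}$ for every data set, and \eqref{eq:pistar} completes the proof.
\end{proof}

Let $\mathsf b_m=\E(F_m(B)-f_\rho(x))^2$. Since $F_m(B)=\E[f_\rho(x)|B]$, every fixed $F\in L^2(Q)$ satisfies
\begin{equation}\label{eq:pyth}
\E\Big(\int F\,dx^m-f_\rho(x)\Big)^2\le\E\big(F(B)-f_\rho(x)\big)^2=\|F-F_m\|_Q^2+\mathsf b_m .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:source}]
From $\E\|\mu_B-\mu_x\|_{\cH_G}^2\le\gamma^2/m$ we get $\E(g(\mu_B)-g(\mu_x))^2\le L^2\gamma^{2\alpha}m^{-\alpha}\|g\|^2$. Put $s=\lambda+L^2\gamma^{2\alpha}m^{-\alpha}$. By the identity in \eqref{eq:pyth},
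\[ \cA(\lambda)+\mathsf b_m\le2\inf_g\big\{\|g-f_\rho\|_{L^2}^2+s\|g\|^2\big\}=2\langle f_\rho,s(L_K+s)^{-1}f_\rho\rangle_{L^2}\le2R^2s^{2r}. \]
Now apply \eqref{eq:pyth} to $\hat F_T$, and use Theorem \ref{thm:finite} with $\Gamma(\lambda)\le\kappa^2\eta T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:holder}]
By \eqref{eq:pyth} and Theorem \ref{thm:limit}, $\mathcal R_{n,m}\le\mathsf b_m+CM^2\pi_N$.

1. An infinite sample determines $x$, so $\mathsf b_m\to0$ by martingale convergence. If $\rho$ is dominated, the law of $(x,B)$ is absolutely continuous with respect to a product measure, hence with respect to the product of its marginals. Lemma \ref{lem:info} gives $\pi_\infty\to0$ for each fixed $m$, and we let $m_n$ grow slowly enough.

If $\rho$ is not dominated, let $s_1$ be the first point of $B$. Some set $S$ has probability $\delta>0$ under the law of $(x,s_1)$ and is null for the product of the marginals. Guessing an index $j$ with $(x_j,s_1)\in S$ succeeds with probability at least $\delta$. So $\pi_\infty\ge\delta^2$ by \eqref{eq:pistar} and Jensen's inequality.

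2. For any $\Theta$-valued estimator $\tilde x(B)$, \eqref{eq:pyth} with $F=f_\rho(\tilde x)$ gives $\mathsf b_m\le R^2(\E\|\tilde x-x\|_2^2)^\beta$. In case (F), the empirical frequencies have $\E\|\tilde x-x\|_2^2\le1/m$.

In the other cases, let $\tilde x$ maximize the likelihood over a maximal $\epsilon$-separated subset of $\Theta$, and let $x_0$ be a point of this net within $\epsilon$ of $x$. For a net point $x'$, the Cauchy--Schwarz inequality and \eqref{eq:div} give
\[ x^m(\tilde x=x')\le\Big(\int\frac{p_x^2}{p_{x_0}}\Big)^{1/2}\Big(\int\sqrt{p_{x_0}p_{x'}}\Big)^{1/2}\le\exp\big(Cm\epsilon^2-cm\|x'-x_0\|_2^2\big). \]
In case (P), at most $Ct^d$ net points lie within $t\epsilon$ of $x_0$, for $t\ge1$. In case (NP), the net has at most $e^{Cm\epsilon^2}$ points. Summing over the points farther from $x_0$ than a large multiple of $\epsilon$ gives $\E\|\tilde x-x\|_2^2\le C\epsilon^2$ in both cases. The rates now follow from Corollary \ref{cor:rates}.

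For optimality in case (NP), let $x$ be uniform on $n$ points that are $\delta$-separated, with $\delta\asymp(\log n)^{-1/a}$. Give them independent random labels $\pm\min\{M,R\delta^\beta/2\}$. Every such labelling extends to an admissible $f_\rho$, and each point is unseen with probability at least $\frac14$.
\end{proof}

\subsection{The Phase Transition}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Here $F_m=0$ and $Q\ll\hat Q$. Since $\hat F_T$ is bounded, the convergence in part 1 of Theorem \ref{thm:limit} also holds in $L^2(Q)$. With \eqref{eq:train}, the limits as $T\to\infty$ are
\[ \E\hat\cE(\hat F_T)\to\sigma^2(1-\pi_\infty),\qquad \E\cE(\hat F_T)\to\sigma^2(1+V),\qquad V=\E\int\sum_jw_j^2\,dQ . \]
Put $a_j=\sqrt m\,\vartheta_j\sim\mathsf N(0,vI_d)$, and let $z$ be $\sqrt m$ times the mean of the points in $B$. Then $z\sim\mathsf N(0,(1+v)I_d)$, and $w_j$ is proportional to $e^{-E_j}$ with $E_j=\frac12|a_j-z|^2$.

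\textbf{Training risk.} If $B\sim x_1^m$, the law of large numbers gives, in probability,
\[ \frac1d\log\ell(x_1,B)=\frac12\log(1+v)-\frac{|z-a_1|^2}{2d}+\frac{|z|^2}{2d(1+v)}\to\mathcal I(1). \]
By Lemma \ref{lem:info}, $\pi_\infty\to0$ if $\varrho>\mathcal I(1)$, and $\pi_\infty\to1$ if $\varrho<\mathcal I(1)$.

\textbf{Test risk.} In $V$, the vector $z$ is independent of the $a_j$. By bounded convergence we may condition on a sequence of vectors $z$ with $|z|^2/d\to1+v$. The $E_j$ are then i.i.d. Their distribution function $\Psi$ is smooth and strictly increasing on $(0,\infty)$. It is log-concave by Pr\'ekopa's theorem, because $\{(a,t):\frac12|a-z|^2\le t\}$ is convex. For $s>-1/v$,
\[ \frac1d\log\E e^{-sE_1}\to\Lambda(s)=-\frac12\log(1+sv)-\frac{s(1+v)}{2(1+sv)} . \]
A calculation gives $\mathcal I=s\Lambda'-\Lambda$, so $\mathcal I'=s\Lambda''>0$ for $s>0$. Let $s_*>0$ solve $\mathcal I(s_*)=\varrho$. By the G\"artner--Ellis theorem, for $0<t<-\Lambda'(0)$,
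\[ \frac1d\log\Psi(td)\to\psi(t)=\inf_{s\ge0}\{\Lambda(s)+st\}. \]
At $t=-\Lambda'(s)$ we have $\psi(t)=-\mathcal I(s)$ and $\psi'(t)=s$. Define $E_*$ by $n\Psi(E_*)=1$. Then $E_*/d\to-\Lambda'(s_*)$.

When concave functions converge to a differentiable limit, their derivatives converge locally uniformly. Hence $(\log\Psi)'(E_*+t)\to s_*$ uniformly for bounded $t$. With $s_d=(\log\Psi)'(E_*)\to s_*$, this and concavity give
\begin{equation}\label{eq:local}
n\Psi(E_*+t)\to e^{s_*t},\qquad n\Psi(E_*+t)\le e^{s_dt}\qquad(t\in\mathbb R).
\end{equation}
Let $\tau_1<\tau_2<\cdots$ be the points of a unit rate Poisson process. We may realize the ordered energies by $\Psi(E_{(i)})=\tau_i/\tau_{n+1}$. By \eqref{eq:local}, the unnormalized weights $u_i=e^{E_*-E_{(i)}}$ satisfy, almost surely,
\[ u_i\to\tau_i^{-1/s_*},\qquad u_i\le(n\tau_i/\tau_{n+1})^{-1/s_d}. \]
If $s_*>1$, Fatou's lemma gives $\sum_iu_i\to\infty$. Then $\max_jw_j\to0$, and so $V\to0$. If $s_*<1$, the second bound allows dominated convergence in the sums over $i$, and
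\[ V\to\E\,\frac{\sum_i\tau_i^{-2/s_*}}{\big(\sum_i\tau_i^{-1/s_*}\big)^2}=1-s_* . \]
The last equality is the formula for the expected sum of squared weights of the Poisson--Dirichlet law with parameters $(s_*,0)$ \cite{PY97}.
\end{proof}

\end{document}
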